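# LIMITING SET OF SPECTRA OF THE LINEAR COMBINATIONS OF A LARGE DIMENSIONAL WHITE NOISE

Claude

*Autonomous unpublished manuscript*

Let $e_1,\dots,e_T$ be $N$ dimensional vectors whose entries are iid and standardized with finite fourth moment, and let $N/T\to c>0$. Their symmetrized auto-cross covariance matrices have the same limiting spectral distribution at every fixed nonzero lag. This paper asks which values these matrices can take together at one vector, that is, which spectra a data-dependent linear combination of pure noise can display. The answer is the Hellinger ball of radius $\sqrt c$ about the flat spectrum. Almost sure Hausdorff convergence, in a seminorm that sees $L$ lags, holds if and only if $L=o(T)$. The limit is also found for any fixed number of combinations, and in a dynamic factor model with finitely many lags and factors of fixed strength. It yields the exact strength at which such factors become visible. For circular complex Gaussian data with a uniformly random loading space, no test detects them consistently below that strength.

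*AMS subject classifications:* Primary 60B20, 62M15; secondary 60F15, 62H25, 46L54.

*Keywords and phrases:* Auto-cross covariance, Dynamic factor model, Hellinger distance, Joint numerical range, Periodogram, Random matrix theory.

## 1. Introduction.

When a panel contains many time series, it is common to study a few linear combinations chosen from the same data, such as principal components or the most predictable components (Box & Tiao, 1977). If the dimension $N$ is comparable to the sample size $T$, the choice itself creates serial dependence. One therefore needs to know what can be extracted from noise alone.

Suppose $R_1,\dots,R_T\in\mathbb C^N$ are observed. Let $\lambda$ be the uniform probability measure on $\mathbb T=\mathbb R/2\pi\mathbb Z$. We write $\int f$ for $\int f\,d\lambda$ and identify a density with its measure. The periodogram matrix and the symmetrized auto-cross covariance matrices are

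$$J(\theta)=\frac1T\Big(\sum_{t}R_te^{-it\theta}\Big)\Big(\sum_{t}R_te^{-it\theta}\Big)^*,\qquad M_\tau=\int\cos(\tau\theta)J=\frac1{2T}\sum_{t=1}^{T-\tau}(R_tR_{t+\tau}^*+R_{t+\tau}R_t^*).$$

For an $N\times m$ matrix $U$, the series $U^*R_t$ has the *empirical spectral measure* $\mu_U=U^*JU$, whose Fourier coefficients are its sample autocovariances. Let $\mathcal P_L$ be the set of Hermitian $m\times m$ trigonometric polynomials $w$ of degree at most $L$ with $\sup_\theta\|w(\theta)\|\le1$. For a Hermitian matrix measure $\mu$, define

$$\langle w,\mu\rangle=\int\operatorname{tr}(w\,d\mu),\qquad \|\mu\|_L=\sup_{w\in\mathcal P_L}\langle w,\mu\rangle .$$

This is total variation at frequency resolution $1/L$. The corresponding distance to a set is written $\operatorname{dist}_L$. If a scalar measure $\mu\ge0$ has density $f$ and singular part $\mu_s$, its *Hellinger distance* from a density $g$ is given by

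$$H^2(\mu,g)=\int(\sqrt f-\sqrt g)^2+\mu_s(\mathbb T).$$

For white noise and fixed $\tau\ge1$, the limiting spectral distribution (LSD) of $M_\tau$ was found by Jin et al. (2014), and the moment assumption was weakened by Bai and Wang (2015). Wang et al. (2015) proved that the extreme eigenvalues at one fixed lag converge to the ends of the support. Linear processes and weighted integrals of $J$ were treated at the level of the LSD by Liu, Aue and Paul (2015) and Namdari, Aue and Paul (2025). Outliers caused by factors at a given lag were studied by Bai et al. (2015) and Li, Wang and Yao (2017), and temporal weighting for weak factors by Lyu and Yuan (2025).

Two other lines of work are close to ours. Collins et al. (2014) and Gerhold and Shalit (2021) obtained limits of numerical ranges and matrix ranges, which are convex sets, for a fixed number of random matrices. Projection pursuit asks for the attainable *histograms* of projections of a Gaussian sample. There, Montanari and Zhou (2022) proved a Wasserstein outer bound of radius $\sqrt c$; see also Bickel, Kur and Nadler (2018) and Huang, Sellke and Sun (2026). For spectra, we find that a ball is the exact answer.

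### 1.1. *Motivation and Main Results.*

Taken one at a time, the matrices $M_1,M_2,\dots$ have the same LSD. This does not tell us how large $u^*M_2u$ can be when $u^*M_1u$ is large. Our question is which sequences $(u^*M_0u,u^*M_1u,\dots)$, and more generally which measures $\mu_u$, occur as $u$ ranges over the unit sphere. Put

$$\mathcal B_c=\{\mu\ge0:\ H^2(\mu,1)\le c\}.$$

**THEOREM 1.1.** *Let $R_t=e_t=(\varepsilon_{1t},\dots,\varepsilon_{Nt})'$. Assume:*

*(a) The $\varepsilon_{it}$, $i,t\ge1$, are iid, real or complex, with mean $0$ and variance $1$.*

*(b) $c_T=N/T\to c\in(0,\infty)$.*

*(c) $\mathrm E|\varepsilon_{11}|^4<\infty$.*

*(d) $L=L_T\ge1$ satisfies $L/T\to0$.*

*Then the Hausdorff distance in $\|\cdot\|_L$ between $\{\mu_u:u\in\mathbb C^N,\ \|u\|=1\}$ and $\mathcal B_c$ tends to $0$ a.s. Conversely, under (a) and (b), if $\mathrm E|\varepsilon_{11}|^4=\infty$ or $\limsup L/T>0$, then $\limsup_T\sup_{\|u\|=1}\operatorname{dist}_L(\mu_u,\mathcal B_c)>0$ a.s.*

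No convex hull is taken: every point of the ball is approximated by a single linear combination.

**Remark 1.1.** By Theorem 1.1 and Lemma B.3, almost surely and uniformly in scalar $w\in\mathcal P_L$,

$$\lambda_{\max}\Big(\int wJ\Big)=a_c(w)+o(1),\qquad a_c(w)=\inf_{Z>\max(0,\max w)}\Big\{cZ+\int\frac{Zw}{Z-w}\Big\}.\tag{1.1}$$

Thus the weights on the $o(T)$ lags may be chosen after seeing the data. The weight $w=1$ gives $(1+\sqrt c)^2$. The weight $\cos\tau\theta$ gives $\inf_{Z>1}\{(c-1)Z+Z^2/\sqrt{Z^2-1}\}$, the endpoint $a$ of Jin et al. (2014). For iid entries, the limit of Wang et al. (2015) is this one case of (1.1), together with its negative.

Next consider several combinations and a dynamic factor model

$$R_t=\Lambda s_t+e_t,\qquad s_t=\sum_{j=0}^qB_jF_{t-j}.\tag{1.2}$$

Write $\Gamma_\tau=\mathrm E s_{t+\tau}s_t^*$, and let $h(\theta)=\sum_{|\tau|\le q}\Gamma_\tau e^{-i\tau\theta}$ be the spectral density of $s_t$. For a continuous $m\times m$ density $g\succeq I$ and a matrix $C\succeq0$, define

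$$\mathcal B(g,C)=\Big\{(I+d)^*g(I+d)+\sigma:\ \int d^*gd+\sigma(\mathbb T)\preceq C\Big\},$$

where $d$ is a square integrable matrix function and $\sigma\succeq0$ is a matrix measure. These are the spectra obtained by adding, to a process with spectral density $g$, a jointly stationary process with covariance at most $C$.

For $m=1$, $\mathcal B(g,C)=\{\mu:H^2(\mu,g)\le C\}$. One inclusion follows from the triangle inequality in $\mathbb C^2$, and the other by taking $d=\sqrt{f/g}-1$.

**THEOREM 1.2.** *Let $R_t$ follow (1.2) and fix $m\ge1$. Assume (a)–(d) and:*

*(e) $\Lambda$ is a nonrandom $N\times r$ matrix with $\Lambda^*\Lambda=I$. The integers $r,k,q$ and the $r\times k$ matrices $B_j$ are fixed.*

*(f) The coordinates of the $F_t$, $t\in\mathbb Z$, are iid with mean $0$ and variance $1$, and are independent of the noise.*

*Then, for the distance $\|A-A'\|+\|\mu-\mu'\|_L$, the Hausdorff distance between $\{(\Lambda^*U,\mu_U):U^*U=I_m\}$ and*

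$$\mathcal S=\big\{(A,\mu):\ A\in\mathbb C^{r\times m},\ \|A\|\le1,\ \mu\in\mathcal B\big(I+A^*hA,\ c(I-A^*A)\big)\big\}$$

*tends to $0$ a.s. In particular, for pure noise $(r=0)$ the limit is $\mathcal B(I,cI)$.*

**Remark 1.2.** Alignment with the loadings moves the center of the ball and shrinks its radius. For $m=r=1$ and constant $h>\sqrt c$, the largest total mass in $\mathcal S$ is

$$\max_{0\le x\le1}\big(\sqrt{1+hx}+\sqrt{c(1-x)}\big)^2=(1+h)(1+c/h),$$

which is the outlier of Baik and Silverstein (2006).

The factors become visible when some $\mu_U$ leaves the set available to noise. This is measured by the statistic

$$D_{m,L}=\sup_{U^*U=I_m}\operatorname{dist}_L\big(\mu_U,\mathcal B(I,cI)\big).$$

By convex separation, $D_{1,L}=\sup_{w\in\mathcal P_L}\{\lambda_{\max}(\int wJ)-a_c(w)\}$. Define

$$\rho_1=\max_{\|a\|=1}\sum_{|\tau|\le q}|a^*\Gamma_\tau a|^2,\qquad \rho=\Big\|\sum_{|\tau|\le q}\Gamma_\tau\otimes\overline{\Gamma_\tau}\Big\|.$$

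**THEOREM 1.3.** *Assume (a)–(c), (e) and (f).*

*(i) If $\rho_1\le c$, then $D_{1,L}\to0$ a.s. for every $L=o(T)$. If $\rho_1>c$, then $D_{1,L}$ has a positive nonrandom a.s. limit for some fixed $L$.*

*(ii) If $\rho\le c$, then $D_{m,L}\to0$ a.s. for every fixed $m$ and every $L=o(T)$. If $\rho>c$, then $D_{m,L}$ has a positive nonrandom a.s. limit for some $m\le r$ and some fixed $L$.*

*(iii) Suppose the noise and the factors are circular complex Gaussian, and $\Lambda$ is drawn independently and uniformly. If $\rho<c$, the law of the data is contiguous to its law under pure noise. Hence no test has both error probabilities tending to $0$.*

**Remark 1.3.** Take one factor, $q=1$, and two orthogonal loading vectors of squared length $\alpha$. Then $\rho_1=3\alpha^2/2$ and $\rho=2\alpha^2$. The largest eigenvalue of $M_0$ reveals the factor when $\alpha^2>c$. The best scalar weighting of the lags does so when $\alpha^2>2c/3$, and a pair of combinations does so when $\alpha^2>c/2$.

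Nonlinear statistics can also be read from the ball. Let $v_p(\mu)$ be the minimum of $\int|P(e^{i\theta})|^2d\mu/\mu(\mathbb T)$ over monic polynomials $P$ of degree $p$. Then $v_p(\mu_u)$ is the fraction of the variance of $u^*R_t$ left unexplained by a Yule–Walker autoregression of order $p$.

**COROLLARY 1.1.** *For pure noise satisfying (a)–(c) with $c<1$, almost surely*

$$\lim_{p\to\infty}\lim_{T\to\infty}\Big(\min_{\|u\|=1}v_p(\mu_u)\Big)^{1/p}=\cos^2(\pi c/2).$$

The proofs compare the data with an operator on Fock space, using theorems of Bandeira, Boedihardjo and van Handel (2023) and Brailovskaya and van Handel (2024). Completing a square on that space is an idea of Lehner (1999). The recursion that builds our combinations resembles approximate message passing (Bayati & Montanari, 2011). A Perron eigenvalue analogous to $\rho$ governs optimal spectral methods in multi-index models; see Krzakala, Mergny and Piccolo (2026) and the references there. Theorem 1.3(iii) uses the conditioned second moment method, as in Perry et al. (2018). For one static factor, contiguity is due to Onatski, Moreira and Hallin (2013) in the real case.

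Section 2 reduces the problem to bounded, concentrated variables. Theorem 1.2 is derived in Section 3, and the remaining statements in Section 4. Appendix A justifies the reduction, and Appendix B contains three technical lemmas.

## 2. Truncation, Smoothing and Standardization.

In proving Theorem 1.2, we may assume that $\varepsilon_{it}=\varphi(\gamma_{it})$, where the $\gamma_{it}$ are independent real standard normal variables and $\varphi$ is a fixed bounded Lipschitz function. We may assume the same of the coordinates of $F_t$, with another such function. Means and variances are unchanged. The verification is in Appendix A.

## 3. Derivation of the limiting set.

We first set up the operator model. We then prove the two inclusions in Theorem 1.2, whose case $m=1$, $r=0$ is the direct part of Theorem 1.1.

### 3.1. *Notation.*

Put $Y=T^{-1/2}(e_1,\dots,e_T)$, $S=T^{-1/2}(s_1,\dots,s_T)$ and $R=Y+\Lambda S$. Let $\ell=\lceil\sqrt{LT}\rceil$, so that $L=o(\ell)$ and $\ell=o(T)$. For a scalar function $p$, let $\mathsf T(p)$ be the $T\times T$ Toeplitz matrix with entries $\int p\,e^{-i(t-t')\theta}$. Its norm is at most $\sup|p|$, and its trace is $T\int p$.

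By Lemma B.2, almost surely

$$S\,\mathsf T(p)S^*=\int ph+o(1)\tag{3.1}$$

uniformly over bounded trigonometric polynomials $p$ of degree $O(\ell)$. We condition on factors for which (3.1) holds, and treat $S$ as nonrandom.

Let $\mathcal F$ be the full Fock space over the span of the $\varepsilon_{it}$ and $\bar\varepsilon_{it}$ in $L^2(\mathrm P)$, with vacuum $\Omega$ and left creation operators $\mathsf l(\cdot)$. Write $\mathcal H_n=\mathbb C^n\otimes\mathcal F$. Ordinary matrices act on the first factor, and $\mathbb C^n$ is identified with $\mathbb C^n\otimes\Omega$. Define $V:\mathcal H_N\to\mathcal H_T$ and $W:\mathcal H_T\to\mathcal H_N$ by

$$V_{ti}=T^{-1/2}\mathsf l(\bar\varepsilon_{it}),\qquad W_{it}=N^{-1/2}\mathsf l(\varepsilon_{it}),$$

and set

$$\mathcal Y=V^*+\sqrt{c_T}\,W,\qquad \mathcal R=\mathcal Y+\Lambda S.$$

The real and imaginary parts of the entries of $\mathcal Y$ form a semicircular family with the same covariance as those of $Y$. Since $\mathsf l(f)^*\mathsf l(f')=\langle f,f'\rangle$, ordinary matrices $X$ satisfy

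$$V^*XV=\frac{\operatorname{tr}X}{T}I,\qquad W^*XW=\frac{\operatorname{tr}X}{N}I.\tag{3.2}$$

In particular, $V$ and $W$ are isometries and $\|\Lambda^*W\|^2=r/N$. Also, $V^*$ and $W^*$ annihilate $\mathbb C^T$ and $\mathbb C^N$, respectively.

An $m$-tuple of vectors $y=(y^1,\dots,y^m)$ is regarded as an operator on $\mathbb C^m$, with Gram matrix $y^*y$ and operator norm $\|y\|$. For a tuple in $\mathcal H_T$ with time components $y_t$, put $\hat y(\theta)=\sum_te^{it\theta}y_t$ and $[y]=\hat y^*\hat y$. Then

$$\langle w,[y]\rangle=\sum_{j,l}\langle y^j,\mathsf T(w_{lj})y^l\rangle,\qquad \int[y]=y^*y,\qquad \mu_U=[R^*U],$$

and

$$\|[y]-[y']\|_L\le m\|y-y'\|(\|y\|+\|y'\|).\tag{3.3}$$

Let $w$ be continuous and Hermitian. Call a constant matrix $Z\succeq0$ *admissible* if $Z\succ w(\theta)$ for all $\theta$. In that case define

$$d_0=w(Z-w)^{-1},\qquad \psi=w+w(Z-w)^{-1}w=d_0Z=Z(Z-w)^{-1}Z-Z,$$

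$$\Psi(w,Z;g,C)=\operatorname{tr}(ZC)+\int\operatorname{tr}(\psi g).$$

For any two tuples $x,\zeta$ in one Hilbert space, expansion gives, at each $\theta$,

$$\operatorname{tr}w(x+\zeta)^*(x+\zeta)=\operatorname{tr}\psi x^*x+\operatorname{tr}Z\zeta^*\zeta-\operatorname{tr}(Z-w)(\zeta-xd_0)^*(\zeta-xd_0).\tag{3.4}$$

Finally, putting $\nu=d^*gd+\sigma$ shows that $\mathcal B(g,C)$ consists of the measures

$$\mu=g+gd+d^*g+\nu,\qquad \nu\succeq d^*gd,\quad \nu(\mathbb T)\preceq C.\tag{3.5}$$

These constraints are convex in $(d,\nu)$, so $\mathcal B(g,C)$ is convex. Write $g_A=I+A^*hA$ and $C_A=c(I-A^*A)$. Once the small parameter $\eta$ below is fixed, all $o(1)$ terms are uniform in $w,Z,A$ and $\mu$.

### 3.2. *Derivation of the outer bound.*

Fix $\eta,K>0$, and consider pairs

$$w\in\mathcal P_L,\qquad \eta I\preceq Z\preceq KI,\qquad Z-w\succeq\eta I.\tag{3.6}$$

For a tuple $u$ in $\mathcal H_N$, write

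$$\mathcal R^*u=x+\zeta,\qquad x=(S^*\Lambda^*+V)u,\qquad \zeta=\sqrt{c_T}\,W^*u.$$

Since $\|W\|=1$ and $\|W^*\Lambda\|\to0$,

$$\zeta^*\zeta\preceq c\,u^*(I-\Lambda\Lambda^*)u+o(1)\|u\|^2I.$$

The function $1/t$ is a uniform limit of polynomials on $[\eta,K+1]$. Hence $\psi$ is approximated to any fixed accuracy by trigonometric polynomials of degree $O(L)$, and (3.1) holds for each entry $p$ of $\psi$. By (3.2), $\|S\mathsf T(p)V\|^2=O(1/T)$. Therefore

$$(\Lambda S+V^*)\,\mathsf T(p)\,(S^*\Lambda^*+V)=\int p\,(I+\Lambda h\Lambda^*)+o(1).$$

Apply (3.4) to $\hat x$ and $\hat\zeta$, discard the last term and integrate. This gives

$$\langle w,[\mathcal R^*u]\rangle\le\int\operatorname{tr}\big(\psi\,u^*(I+\Lambda h\Lambda^*)u\big)+c\operatorname{tr}\big(Zu^*(I-\Lambda\Lambda^*)u\big)+o(1)\operatorname{tr}u^*u.$$

Both sides are quadratic forms in the stacked vector $(u^1,\dots,u^m)$, and the right side is given by an ordinary matrix of bounded norm. So Lemma B.1(i) applies. For each $\epsilon>0$ there is $\kappa>0$ such that, for large $T$ and with probability at least $1-e^{-\kappa T}$,

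$$\langle w,\mu_U\rangle\le\Psi(w,Z;g_A,C_A)+\epsilon\quad\text{whenever }U^*U=I,\ A=\Lambda^*U.\tag{3.7}$$

The pairs (3.6) form a bounded set in a normed space of dimension $O(L)$. They thus have a net of any fixed mesh, in the supremum norm, with $e^{O(L)}=e^{o(T)}$ points. Both sides of (3.7) are uniformly Lipschitz in $(w,Z)$ while $\|R\|$ is bounded. By a union bound and the Borel–Cantelli lemma, almost surely for large $T$, (3.7) holds with $2\epsilon$ for all pairs (3.6).

Now choose $\eta$ and $K$ from Lemma B.3. Separation in finite dimensions gives, for all $U$,

$$\operatorname{dist}_L\big(\mu_U,\mathcal B(g_A,C_A)\big)=\sup_{w\in\mathcal P_L}\Big\{\langle w,\mu_U\rangle-\sup_{\mu\in\mathcal B(g_A,C_A)}\langle w,\mu\rangle\Big\}\le3\epsilon.$$

This proves the first inclusion.

### 3.3. *Derivation of the inner bound.*

Fix a small $\eta>0$ and a target $(A,\mu)\in\mathcal S$, represented as in (3.5) with $g=g_A$ and $C=C_A$. We shall construct $U$ as a polynomial in the data.

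*Step 1. Regularizing the target.* Replace $(d,\nu)$ by

$$d_1=(1-\eta)\,d\,1\{\|d\|\le1/\eta\},\qquad \nu_1=(1-\eta)^2\nu.$$

Since $\int\|d\|^2\le mc$, this changes $\mu$ by $O(\eta)$ in total variation. Put $E=\nu_1(\mathbb T)/c$, so that $E\preceq(1-\eta)^2(I-A^*A)$.

Let $\mathcal K_\ell(\theta)=\ell^{-1}\sin^2(\ell\theta/2)/\sin^2(\theta/2)$ be the Fejér kernel, and let $d_2=\mathcal K_\ell*d_1$. The functions $g_A$ are equicontinuous and $d_1$ is bounded. So, uniformly in $\theta$, Jensen's inequality gives

$$\mathcal K_\ell*\nu_1\succeq d_2^*gd_2-o(1)I,$$

and also $\mathcal K_\ell*(gd_1)=gd_2+o(1)$. Add $o(1)I$ to $\mathcal K_\ell*\nu_1$ to obtain $\nu_2\succeq d_2^*gd_2$.

By Bernstein's inequality, each $w\in\mathcal P_L$ is $L$-Lipschitz, so $\mathcal K_\ell*w-w\to0$ uniformly. Passing from $(d_1,\nu_1)$ to $(d_2,\nu_2)$ therefore changes $\mu$ by $o(1)$ in $\|\cdot\|_L$. At a total cost of $O(\eta)$, we may now assume

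$$\mu=(I+d)^*g(I+d)+\sigma,\qquad \int(d^*gd+\sigma)=cE+o(1),\tag{3.8}$$

where $d$ and $\sigma\succeq0$ are trigonometric polynomials of degree at most $3\ell$ and $\|d\|\le1/\eta$.

*Step 2. The nonrandom part.* For a tuple $y$ in $\mathcal H_T$, define the filtered tuple $y\cdot d$ by $(y\cdot d)^l=\sum_j\mathsf T(d_{jl})y^j$. Let $x=S^*A$, whose entries are $O(T^{-1/2})$.

If $p_1,p_2,p_3$ are bounded and have degree $O(\ell)$, then $\mathsf T(p_1)\mathsf T(p_2)\mathsf T(p_3)-\mathsf T(p_1p_2p_3)$ has bounded norm and vanishes outside its first and last $O(\ell)$ columns. Hence (3.1) and (3.2) yield

$$\|[x\cdot d]-d^*A^*hAd\|_L=o(1),\qquad \|[(Vu)\cdot d]-d^*(u^*u)d\|_L=o(1)\|u\|^2\tag{3.9}$$

for all tuples $u$ in $\mathcal H_N$. The same holds with $I+d$ in place of $d$.

The density $\sigma$ need not be bounded as $T$ grows, so we realize it separately, on a short time interval. By the matrix Fejér–Riesz theorem (Rosenblum, 1968), $\sigma=\sum_{j=1}^mp_j^*p_j$, where the $p_j$ are row polynomials in $e^{i\theta}$ of degree at most $3\ell$. Define a $T\times m$ matrix $b_0$ by

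$$\hat b_0(\theta)=\sum_{j=1}^me^{5ij\ell\theta}p_j(\theta).$$

The cross terms in $[b_0]$ contain no frequency in $[-L,L]$, so $\|[b_0]-\sigma\|_L=0$.

The matrix $b_0$ has bounded norm and is supported on the first $O(\ell)$ times. On any such interval, $x$ and $x\cdot d$ have norm $o(1)$. Thus $b=x\cdot d+b_0$ satisfies

$$\big\|[x+b]-(I+d)^*A^*hA(I+d)-\sigma\big\|_L=o(1),\qquad b^*b+\int d^*d=cE+o(1).\tag{3.10}$$

*Step 3. A fixed point in $\mathcal H_N$.* Since $I-E\succeq A^*A$, there is an $N\times m$ matrix $\xi$ with $\Lambda^*\xi=A$ and $\xi^*\xi=I-E$. Define a linear map on tuples by

$$\mathcal Nu=c_T^{-1/2}\,W\big((Vu)\cdot d\big).$$

By (3.8), $\int d^*d\preceq\{(1-\eta)^2c+o(1)\}I$. So (3.9) gives $\|\mathcal N\|\le1-\eta/2$ for large $T$. Put $u_0=\xi+c_T^{-1/2}Wb$ and $u=\sum_{n\ge0}\mathcal N^nu_0$. Then

$$u=\xi+c_T^{-1/2}\,W\big(b+(Vu)\cdot d\big).\tag{3.11}$$

The range of $W$ is orthogonal to $\xi$, and $(Vu)\cdot d$ is orthogonal to $b$. Taking Gram matrices in (3.11) and using (3.9) and (3.10), we get

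$$u^*u-I=\frac1c\int d^*(u^*u-I)d+o(1).$$

The linear map on the right is a strict contraction, so $u^*u=I+o(1)$.

Equation (3.11) also gives $\Lambda^*u=A+o(1)$ and $\sqrt{c_T}\,W^*u=b+(Vu)\cdot d$. Consequently,

$$\mathcal R^*u=(x+b)+(Vu)\cdot(I+d)+o(1).$$

The time components of the first term are multiples of $\Omega$, and those of the second are orthogonal to $\Omega$. Their spectral measures therefore add. By (3.8)–(3.10), $\|[\mathcal R^*u]-\mu\|_L=o(1)$.

*Step 4. Returning to the data.* Call a tuple *polynomial* if each of its vectors is a sum of boundedly many terms $P(\mathcal Y)\xi'$ of the kind in Lemma B.1(ii). The tuples

$$u_0=\xi+c_T^{-1}\mathcal Yb,\qquad W^*u_0=c_T^{-1/2}b$$

are polynomial. Suppose $v$ and $W^*v$ are polynomial. Then so are $Vv=\mathcal Y^*v-\sqrt{c_T}W^*v$ and $z=(Vv)\cdot d$. By (3.2), $V^*z=v\int d$. Hence

$$\mathcal Nv=c_T^{-1}\Big(\mathcal Yz-v\int d\Big),\qquad W^*\mathcal Nv=c_T^{-1/2}z$$

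are polynomial too. By induction, every $\mathcal N^nu_0$ is polynomial.

Truncate the series for $u$ so that the error is at most $\eta$. The number of terms needed does not depend on $T$ or on the target. Substitute $Y$ for $\mathcal Y$ in the resulting polynomial tuple, and call the $N\times m$ matrix so obtained $U$.

Apply Lemma B.1(ii) to the entries of $U^*U$ and $\Lambda^*U$, and to $\langle w,\mu_U\rangle$ for $w$ in a $1/2$-net of $\mathcal P_L$. With probability at least $1-e^{O(L)-\kappa T}$,

$$\|U^*U-I\|+\|\Lambda^*U-A\|+\|\mu_U-\mu\|_L=O(\eta).$$

By (3.3), this remains true after $U$ is replaced by $U(U^*U)^{-1/2}$.

Finally, $\mathcal S$ has an $\eta$-net with $e^{O(L)}$ points, and $\kappa$ does not depend on the target. A union bound over this net and the Borel–Cantelli lemma give the second inclusion, up to $O(\eta)$. Letting $\eta\downarrow0$ proves Theorem 1.2. ∎

**Remark 3.1.** If the model is real and $U$ is required to be real, the limit is the part of $\mathcal S$ where $A$ and the Fourier coefficients of $\mu$ are real. For the outer bound, average a nearby point of $\mathcal B(g_A,C_A)$ with its conjugate reflection. For the inner bound, average $(d,\nu)$ in the same way, and in Step 2 use the $2m$ rows formed from the real and imaginary parts of the coefficients of the $p_j$. The resulting $U$ is real.

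## 4. Derivation of the converse and the consequences.

### 4.1. *The converse in Theorem 1.1.*

If the fourth moment is infinite, then $\limsup\lambda_{\max}(M_0)=\infty$ a.s. (Bai & Silverstein, 2010, Theorem 5.8). Since masses in $\mathcal B_c$ are bounded, the claim follows.

Now assume (c), and let $L\ge\delta T$ along a subsequence, where $0<\delta\le1$. By monotonicity in $L$, we may take $L\le T$. Put $\beta=1+\sqrt c$, $j_0=\lceil2/\delta\rceil$ and $n=4j_0+3$. By the Marčenko–Pastur law and the theorem just cited, the top $n$ eigenvalues of $M_0$ tend to $\beta^2$ a.s. Fix such a sample point, and let the columns of $U$ be corresponding orthonormal eigenvectors.

Suppose that $\sup_u\operatorname{dist}_L(\mu_u,\mathcal B_c)\to0$ along the subsequence. Every $\mu\in\mathcal B_c$ satisfies $2\int\sqrt f\ge\mu(\mathbb T)+1-c$, and hence

$$H^2(\mu,\beta^2)\le\sqrt c\,\big(\beta^2-\mu(\mathbb T)\big).$$

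It follows that $\|\mu_{Uv}-\beta^2\|_L\to0$ for every unit $v\in\mathbb C^n$. Scalar real measures obey $\int|\mathcal K_L*\nu|\le\|\nu\|_L$. By polarization, $G=\mathcal K_L*(U^*JU)$ therefore satisfies $\int\|G-\beta^2I\|\to0$.

We show that $G$ is too close to having low rank for this to hold. Quadrature at $2T$ equally spaced points is exact in degree less than $2T$, so

$$G(\theta)=\sum_{-T<j\le T}\frac{\mathcal K_L(\pi j/T)}{2T}\,U^*J(\theta-\pi j/T)U.$$

Each term is nonnegative and has rank at most one. For $j\ne0$, its weight is at most $1/(2\delta j^2)$.

Let $G'$ be the sum over $|j|>j_0$. Its weights total at most $1/2$, so $\int\operatorname{tr}G'\le n\beta^2/2+o(1)$. On the other hand, the kernel of $G(\theta)-G'(\theta)$ has dimension at least $n-2j_0-1$. Taking the trace over this kernel gives

$$\int\operatorname{tr}G'\ge(n-2j_0-1)\beta^2-o(1).$$

Since $n-2j_0-1>n/2$, this is a contradiction. ∎

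### 4.2. *Proof of Theorem 1.3.*

For a Hermitian matrix function $\phi$, let $\mathcal L_\phi(X)=\int\phi X\phi$. This map preserves nonnegative matrices and is self-adjoint for the Frobenius inner product. By Parseval's identity,

$$\rho=\|\mathcal L_h\|,\qquad \rho_1=\max_{\|a\|=1}\int(a^*ha)^2.$$

*At or below the thresholds.* By Theorem 1.2, it suffices to prove that $\langle w,\mu\rangle\le\sup_{\mathcal B(I,cI)}\langle w,\cdot\rangle$ for all $(A,\mu)\in\mathcal S$ and $w\in\mathcal P_L$.

Let $Z$ minimize $\Psi(w,Z;I,cI)$ subject to $Z\succeq\eta I$ and $Z\succeq w+\eta I$. The function is continuous and coercive on this closed set, so a minimizer exists. Differentiation in nonnegative directions gives $\int d_0^*d_0\preceq cI$, that is, $\int\psi^2\preceq cZ^2$. We claim that

$$\int\operatorname{tr}(\psi A^*hA)\le c\operatorname{tr}(ZA^*A).\tag{4.1}$$

Given (4.1), Lemma B.3 yields

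$$\langle w,\mu\rangle\le\Psi(w,Z;g_A,C_A)\le\Psi(w,Z;I,cI),$$

and the last quantity tends to the required supremum as $\eta\downarrow0$.

For $m=1$ and $\rho_1\le c$, (4.1) follows from the Cauchy–Schwarz inequality.

For general $m$ and $\rho\le c$, put $\phi=Z^{-1/2}\psi Z^{-1/2}$. Then $\mathcal L_\phi(Z)\preceq cZ$. Iterating gives $\|\mathcal L_\phi^n\|=O(c^n)$, so $\|\mathcal L_\phi\|\le c$ by self-adjointness. The singular value decomposition gives a factorization $AZ^{1/2}=A_1A_2^*$ with $\|A_jA_j^*\|_F^2=\operatorname{tr}(ZA^*A)$ for $j=1,2$. The left side of (4.1) then equals

$$\int\operatorname{tr}(A_2^*\phi A_2\,A_1^*hA_1)\le\Big(\int\|A_2^*\phi A_2\|_F^2\int\|A_1^*hA_1\|_F^2\Big)^{1/2}\le\sqrt{c\rho}\,\operatorname{tr}(ZA^*A).$$

This proves (4.1). The last step is Haagerup's Cauchy–Schwarz inequality; see Pisier (2003, Chapter 7).

*Above the thresholds.* We first find an $r\times m$ matrix $A_0$ and a number $\varrho>c$ with

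$$G=A_0^*A_0\succ0,\qquad \int(A_0^*hA_0)^2=\varrho\,G^2.$$

In (i), take a maximizing unit vector and $\varrho=\rho_1$. In (ii), the Perron–Frobenius theorem for cones gives a nonzero $X\succeq0$ with $\mathcal L_h(X)=\rho X$. Write $X=A_0A_0^*$ with $m=\operatorname{rank}X$, and take $\varrho=\rho$.

Set

$$Z=\sqrt{\varrho/c}\;G,\qquad w=Z-Z(Z+A_0^*hA_0)^{-1}Z.$$

Then $Z$ is admissible, $\psi=A_0^*hA_0$ and $\int d_0^*d_0=cI$. For small $t>0$, put $A=\sqrt t\,A_0$ and

$$d=d_0\Big(\int d_0^*g_Ad_0\Big)^{-1/2}C_A^{1/2}=d_0+O(t).$$

Then $\int d^*g_Ad=C_A$, so $\mu=(I+d)^*g_A(I+d)$ lies in $\mathcal B(g_A,C_A)$. Applying (3.4) with $x=g_A^{1/2}$ and $\zeta=g_A^{1/2}d$, we obtain

$$\langle w,\mu\rangle=\Psi(w,Z;I,cI)+t\big(\varrho-\sqrt{c\varrho}\big)\operatorname{tr}G^2-O(t^2).$$

For small $t$, this strictly exceeds $\sup_{\mathcal B(I,cI)}\langle w,\cdot\rangle$. The strict inequality survives uniform approximation of $w$ by a trigonometric polynomial. Hence $\operatorname{dist}_L(\mu,\mathcal B(I,cI))>0$ for some fixed $L$. By Theorem 1.2, $D_{m,L}$ converges a.s. to the supremum of this distance over $\mathcal S$. This proves (i) and (ii).

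*Contiguity.* Choose $\epsilon>0$ with $\rho+\epsilon<c$. Let $\hat\Gamma_\tau=T^{-1}\sum s_{t+\tau}s_t^*$, summed over $1\le t,t+\tau\le T$, and let

$$\mathcal G=\Big\{\sum_{|\tau|\le q}\|\Gamma_\tau\|\,\|\hat\Gamma_\tau-\Gamma_\tau\|\le\epsilon\Big\}.$$

Then $\mathrm P(\mathcal G)\to1$. Take the likelihood ratio against pure noise given $(\Lambda,s)$, multiply it by $1_{\mathcal G}$, and average over $(\Lambda,s)$. Call the result $\Theta$. With an independent copy $(\Lambda',s')$ and $Q=\Lambda^*\Lambda'$, Gaussian integration gives

$$\mathrm E_0\Theta^2\le\mathrm E\Big[1_{\mathcal G}\exp\Big(2\Re\sum_ts_t^*Qs_t'\Big)\Big].$$

Given $s$ and $Q$, the sum is circular Gaussian. On $\mathcal G$, its variance is

$$T\sum_{|\tau|\le q}\operatorname{tr}(Q\Gamma_\tau Q^*\hat\Gamma_\tau^*)\le T(\rho+\epsilon)\|Q\|_F^2.$$

Thus $\mathrm E_0\Theta^2\le\mathrm E\exp\{T(\rho+\epsilon)\|Q\|_F^2\}$.

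The matrix $Q$ is distributed as an $r\times r$ corner of a Haar unitary matrix. Its density on the contractions is proportional to $\det(I-Q^*Q)^{N-2r}$. Integrating over $\|Q\|_F\le N^{-1/2}$ shows that the normalizing factor is $O(N^{r^2})$. The density is therefore at most

$$O(N^{r^2})\exp\{-(N-2r)\|Q\|_F^2\}.$$

Since $\rho+\epsilon<c$, we conclude that $\mathrm E_0\Theta^2=O(1)$. Every event $\mathcal E$ satisfies

$$\mathrm P_1(\mathcal E)\le\mathrm P(\mathcal G^c)+\{\mathrm E_0\Theta^2\cdot\mathrm P_0(\mathcal E)\}^{1/2},$$

where $\mathrm P_1$ and $\mathrm P_0$ are the laws with and without factors. This proves (iii). ∎

### 4.3. *Proof of Corollary 1.1.*

The Hellinger distance is weakly lower semicontinuous, so $\mathcal B_c$ is weakly compact. As $c<1$, each of its members has a nonzero density and hence nonsingular Toeplitz matrices. Thus $v_p$ is a continuous function of the Fourier coefficients of order at most $p$ in a neighborhood of $\mathcal B_c$. Theorem 1.1 gives $\min_uv_p(\mu_u)\to\min_{\mathcal B_c}v_p$ a.s.

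The functional $v_p$ is scale invariant. Minimizing $H^2(t\mu,1)$ over $t$ shows that a probability measure has a multiple in $\mathcal B_c$ exactly when $\int\sqrt f\ge\sqrt{1-c}$.

We use three facts about logarithmic capacity (Ransford, 1995, Chapter 5). Here $E$ is a closed subset of the unit circle and $P$ is monic of degree $p$.

1. $(\min_P\sup_E|P|)^{1/p}\to\operatorname{cap}E$.
2. $\operatorname{cap}\{z:|P(z)|\le t^p\}=t$.
3. $\operatorname{cap}E\ge\sin(\pi\lambda(E)/2)$, with equality for arcs.

For the upper bound, let $f$ be uniform on an arc of measure $1-c$. Then $\int\sqrt f=\sqrt{1-c}$, and facts 1 and 3 give $\limsup v_p(f)^{1/p}\le\cos^2(\pi c/2)$. This rate for arcs goes back to Rosenblatt (1957).

For the lower bound, fix $0<t<\cos(\pi c/2)$ and let $E=\{|P(e^{i\theta})|\le t^p\}$. By facts 2 and 3, $\lambda(E)\le\alpha:=(2/\pi)\arcsin t<1-c$. For a probability measure with $\int\sqrt f\ge\sqrt{1-c}$, the Cauchy–Schwarz inequality on $E$ and on its complement gives

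$$\sqrt{1-c}\le\sqrt\alpha+t^{-p}\Big(\int|P|^2f\Big)^{1/2}.$$

Hence $\min_{\mathcal B_c}v_p\ge(\sqrt{1-c}-\sqrt\alpha)^2t^{2p}$. Let $p\to\infty$ and then $t\uparrow\cos(\pi c/2)$. ∎

## APPENDIX A: JUSTIFICATION OF TRUNCATION, SMOOTHING AND STANDARDIZATION

Every law on $\mathbb C$ is a Borel image of the real standard normal law, so we may write $\varepsilon_{it}=\varphi_0(\gamma_{it})$. Bounded Lipschitz functions are dense in Gaussian $L^2$. After centering and rescaling an approximant, we obtain for each $\delta>0$ a bounded Lipschitz $\varphi$ with mean $0$, variance $1$ and $\mathrm E|\varphi-\varphi_0|^2\le\delta^2$. It can be taken real if $\varphi_0$ is real. Treat the factors in the same way, and mark the new matrices with a tilde. The function $h$, and hence $\mathcal S$, is unchanged.

For an iid centered array with variance $\sigma^2$ and finite fourth moment, the norm of the $N\times T$ corner divided by $\sqrt T$ tends a.s. to $\sigma(1+\sqrt c)$ (Bai & Silverstein, 2010, Theorem 5.8). Apply this to the differences of the noise entries, and apply the strong law of large numbers to those of the factors. We get

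$$\limsup\|Y-\tilde Y\|\le\delta(1+\sqrt c),\qquad \limsup\|S-\tilde S\|_F=O(\delta)\quad\text{a.s.}$$

By (3.3), $\limsup\sup_{U^*U=I}\|\mu_U-\tilde\mu_U\|_L=O(\delta)$ a.s. It is therefore enough to prove Theorem 1.2 for the new variables and let $\delta\downarrow0$.

## APPENDIX B: SOME TECHNICAL LEMMAS

The first two lemmas assume the reduction of Section 2. We shall use the following known comparison.

Let $X=X_0+\sum_iX_i$ be Hermitian of order $O(T)$, where $X_0$ is nonrandom and the $X_i$ are independent, centered and Hermitian. Suppose that

$$\|\mathrm E(X-X_0)^2\|=O(1),\qquad \|\operatorname{Cov}(X)\|=O(T^{-1}),\qquad \max_i\|X_i\|=O(T^{-1/2})\ \text{surely},$$

where $\operatorname{Cov}(X)$ is the covariance matrix of all the entries. Let $X_{\rm free}$ have semicircular entries with the same mean and covariance, and let $\mathrm E_\Omega$ denote entrywise vacuum expectation. Then, for all $\epsilon>0$ and nonreal $z$,

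$$\mathrm P\big(\operatorname{sp}X\subset\operatorname{sp}X_{\rm free}+[-\epsilon,\epsilon]\big)\to1,\tag{B.1}$$

$$\big\|\mathrm E(z-X)^{-1}-\mathrm E_\Omega(z-X_{\rm free})^{-1}\big\|\to0.\tag{B.2}$$

Statement (B.1) is a case of the theorem "Sharp matrix concentration" in Section 2 of Brailovskaya and van Handel (2024). Statement (B.2) combines their theorem "Resolvent universality" with Theorem 2.8 of Bandeira, Boedihardjo and van Handel (2023).

**LEMMA B.1.** *Fix $m,n,K$ and $\epsilon>0$. There are $\kappa>0$ and $T_0$ such that, for $T\ge T_0$ and for each choice of the nonrandom matrices and vectors below with norms at most $K$, each of the following holds with probability at least $1-e^{-\kappa T}$.*

*(i) Let $G,H$ be Hermitian, and put $R_m=I_m\otimes(Y+Y_0)$ and $\mathcal R_m=I_m\otimes(\mathcal Y+Y_0)$. Then*

$$\lambda_{\max}(R_mGR_m^*-H)\le\sup\operatorname{sp}(\mathcal R_mG\mathcal R_m^*-H)+\epsilon.$$

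*(ii) Let $P(Y)$ be a product of at most $n$ factors, each equal to $Y$, to $Y^*$, or to a nonrandom matrix with dimensions at most $N+T$. Then*

$$\big|\xi^*P(Y)\xi'-\langle\xi\otimes\Omega,\,P(\mathcal Y)\,\xi'\otimes\Omega\rangle\big|\le\epsilon.$$

PROOF. By Gaussian concentration, $\|Y\|\le2+\sqrt c$ outside an event of exponentially small probability. On this set, the random quantities in (i) and (ii) are uniformly Lipschitz in $Y$ for the Frobenius norm. Their Lipschitz extensions are $O(T^{-1/2})$-Lipschitz in $(\gamma_{it})$. Each quantity is therefore within $\epsilon/2$ of a constant with probability at least $1-e^{-\kappa T}$.

It remains to prove both assertions, for every $\epsilon$, with probability tending to one along an arbitrary sequence of choices.

Both matrices $X$ used below are real-affine functions of $Y$, with linear part bounded for the operator norm and for the Frobenius norm. Take the $X_i$ to be the contributions of single entries of $Y$. The hypotheses of (B.1) and (B.2) then hold, and $X_{\rm free}$ is obtained by substituting $\mathcal Y$ for $Y$.

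For (i), let $z\ge\sup\operatorname{sp}(\mathcal R_mG\mathcal R_m^*-H)+\epsilon$ be bounded. With the convention $\operatorname{sgn}0=1$, put

$$X=\begin{pmatrix}z+H&R_m|G|^{1/2}\\ |G|^{1/2}R_m^*&\operatorname{sgn}G\end{pmatrix}.$$

The Schur complement of the lower block of $X_{\rm free}$ is at least $\epsilon$. So $\|X_{\rm free}^{-1}\|\le K'$ for a constant $K'$, and (B.1) gives $\|X^{-1}\|\le2K'$ with probability tending to one. The upper left block of $X^{-1}$ is $(z+H-R_mGR_m^*)^{-1}$. Hence $R_mGR_m^*-H$ has no eigenvalue at distance less than $1/(2K')$ from $z$. A bounded number of values of $z$ covers the relevant range, which proves (i).

For (ii), write $P=P_1\cdots P_n$. Let $X$ be Hermitian and block tridiagonal, with zero diagonal and superdiagonal blocks $P_1,\dots,P_n$. Then $P$ is the upper right block of $X^n$. The functions $(z-x)^{-1}$ span a dense subspace of $C_0(\mathbb R)$, so (B.2) implies

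$$\|\mathrm Ef(X)-\mathrm E_\Omega f(X_{\rm free})\|\to0,\qquad f\in C_0(\mathbb R).$$

Take $f(x)=x^n$ on an interval containing the spectrum of $X_{\rm free}$, and also that of $X$ when $\|Y\|\le2+\sqrt c$. This identifies, up to $o(1)$, the constant about which $\xi^*P(Y)\xi'$ concentrates. ∎

**LEMMA B.2.** *If $n_T=o(T)$, then $\sup_p\|S\mathsf T(p)S^*-\int ph\|\to0$ a.s., where $p$ ranges over trigonometric polynomials of degree at most $n_T$ with $|p|\le1$.*

PROOF. Since $\Gamma_\tau=0$ for $|\tau|>q$,

$$\mathrm E\,S\mathsf T(p)S^*=\sum_{|\tau|\le q}\Big(1-\frac{|\tau|}T\Big)\Gamma_\tau\int pe^{-i\tau\theta}=\int ph+O(1/T).$$

The factors are bounded, so $\|S\|=O(1)$. Hence $S\mathsf T(p)S^*$ is $O(T^{-1/2})$-Lipschitz in the underlying normal variables, and a deviation of fixed size has probability at most $e^{-\kappa T}$. A $1/2$-net of the set of $p$ has $e^{o(T)}$ points. Linearity in $p$, a union bound and the Borel–Cantelli lemma complete the proof. ∎

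Taking $n_T=\lceil\sqrt{\ell T}\rceil$ gives (3.1).

**LEMMA B.3.** *Let $w$ be continuous and Hermitian, and let $\alpha(C)=\sup_{\mu\in\mathcal B(g,C)}\langle w,\mu\rangle$. Then $\alpha(C)\le\Psi(w,Z;g,C)$ for every admissible $Z$.*

*Moreover, given $\epsilon,K_0>0$, there are $\eta,K>0$ with the following property. Whenever $\|w\|\le1$, $I\preceq g\preceq K_0I$ and $0\preceq C\preceq K_0I$, some $Z$ with $\eta I\preceq Z\preceq KI$ and $Z-w\succeq\eta I$ satisfies $\Psi(w,Z;g,C)\le\alpha(C)+\epsilon$.*

PROOF. For the first assertion, apply (3.4) with $x=g^{1/2}$ and $\zeta=g^{1/2}d$, and use $\langle w,\sigma\rangle\le\operatorname{tr}Z\sigma(\mathbb T)$.

For the second, we first show that

$$\alpha(C+\eta I)\le\alpha(C)+O(\sqrt\eta).\tag{B.3}$$

Let $P=C^{1/2}(C+\eta I)^{-1/2}$. If $(d,\nu)$ satisfies (3.5) with bound $C+\eta I$, then $(dP,P\nu P)$ satisfies it with bound $C$. Also $(I-P)\nu(\mathbb T)(I-P)\preceq\eta I$. By the Cauchy–Schwarz inequality, the two corresponding measures differ by $O(\sqrt\eta)$ in total variation. This gives (B.3).

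Now maximize $\langle w,\mu\rangle$ over the convex set $\{(d,\nu):\nu\succeq d^*gd\}$, subject to $\nu(\mathbb T)\preceq C+\eta I$. The value is finite, and the pair $(0,0)$ satisfies the constraint strictly. The Lagrange multiplier theorem (Luenberger, 1969, Section 8.3) provides $Z_0\succeq0$ such that

$$\langle w,\mu\rangle+\operatorname{tr}Z_0\big(C+\eta I-\nu(\mathbb T)\big)\le\alpha(C+\eta I)\quad\text{whenever }\nu\succeq d^*gd.\tag{B.4}$$

The pair $(0,0)$ shows that $\operatorname{tr}Z_0=O(1/\eta)$. Taking $d=0$ and large point masses for $\nu$ shows that $Z_0\succeq w(\theta)$ for all $\theta$.

Put $Z=Z_0+\eta I$, and choose $d=d_0$ and $\nu=d_0^*gd_0$. By (3.4), $\int\operatorname{tr}(\psi g)=\langle w,\mu\rangle-\operatorname{tr}Z\nu(\mathbb T)$. Hence (B.4) gives

$$\Psi(w,Z;g,C)\le\alpha(C+\eta I)+\eta\operatorname{tr}C.$$

By (B.3), it suffices to take $\eta$ small. ∎
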